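# A short proof of the convergence of Stochastic deNOising REgularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic deNOising REgularization (SNORE) is a Plug-and-Play algorithm that adds noise to the current image before denoising it. Renaud, Prost, Leclaire and Papadakis showed that its bounded trajectories approach critical points when the denoiser is exact, and they bounded the error when it is not. Their proof calls on a theorem of Tadić and Doucet, which in turn calls on Yomdin's quantitative Sard theorem. We give a direct proof of both results. It applies one Taylor expansion to a few test functions, and it obtains the Sard-type estimate from the area formula and Bézout's inequality. We also settle when the constant in the error bound can be taken deterministic.

## 1. Introduction

Restoring an image from a degraded observation is commonly done by minimizing

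$$\mathcal J=\mathcal F+\alpha\mathcal R_\sigma \quad\text{on } \mathbb R^d,$$

where $\mathcal F$ is a data-fidelity term, $\mathcal R_\sigma$ is a regularization and $\alpha>0$. In SNORE (Renaud et al., 2024a), the gradient of $\mathcal R_\sigma$ is estimated by denoising a noisy copy of the iterate. The resulting stochastic gradient descent is unbiased for the exact Minimum Mean Square Error (MMSE) denoiser and biased for a learned one.

The main result of Renaud et al. (2024a, Propositions 3.3–3.5) covers both cases. Their proof checks the hypotheses of Tadić & Doucet (2017, Theorem 2.1(ii)), so the convergence argument itself lies in that reference and in Yomdin (1983). This note replaces the whole chain. Beyond calculus, it uses three textbook facts: the convergence of $L^2$-bounded martingales, the area formula and Bézout's inequality.

**Contributions.** **(a)** We prove the unbiased result (Proposition 3.1) by observing that $\mathcal J$ and $\mathcal J+\varepsilon\|\nabla\mathcal J\|^2$ are both Lyapunov functions. **(b)** The same two functions give the biased result (Proposition 3.2), with no differential equation, time windows or crossing times. The required estimate on near-critical values is proved in full. **(c)** As a complement, we show that the gradient bound always holds with a deterministic constant, whereas the bound on the objective does not (Proposition 3.3).

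## 2. Stochastic deNOising REgularization

We recall the algorithm (Section 2.1), describe the method of proof (Section 2.2) and compare it with earlier work (Section 2.3).

### 2.1. Background

**Regularization.** Let $p$ be a prior distribution, let $p_\sigma=p*\mathcal N(0,\sigma^2I_d)$, and let $\zeta\sim\mathcal N(0,\sigma^2I_d)$. The SNORE regularization and, by Tweedie's formula, the MMSE denoiser are

$$\mathcal R_\sigma(x)=-\mathbb E\log p_\sigma(x+\zeta),\qquad D^\star_\sigma(x)=x+\sigma^2\nabla\log p_\sigma(x).$$

**Algorithm.** Given a denoiser $D_\sigma$ and independent copies $\zeta_k$ of $\zeta$, independent of $x_0$, the iterates are

$$x_{k+1}=x_k-\delta_kG(x_k,\zeta_k),\qquad G(x,\zeta)=\nabla\mathcal F(x)+\frac{\alpha}{\sigma^2}\big(x-D_\sigma(x+\zeta)\big).$$

The mean direction is the gradient of $\mathcal J$ plus a bias $b$:

$$h(x):=\mathbb E\,G(x,\zeta)=\nabla\mathcal J(x)+b(x),\qquad b(x)=\frac{\alpha}{\sigma^2}\,\mathbb E\big[(D_\sigma^\star-D_\sigma)(x+\zeta)\big].\tag{1}$$

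### 2.2. Test functions

For a smooth function $\phi$, put $\mathcal L\phi=\langle\nabla\phi,h\rangle$. Taylor's formula shows that

$$\phi(x_n)+\sum_{k<n}\delta_k\,\mathcal L\phi(x_k)\tag{2}$$

converges along almost every bounded trajectory. Hence $\phi(x_n)$ converges as soon as $\mathcal L\phi(x_k)\ge0$ for large $k$.

Without bias, this applies to $\mathcal J$ and to $\mathcal J+\varepsilon\|\nabla\mathcal J\|^2$, so their difference converges. With bias, these two functions can increase, but only at points where the gradient is small. Composing them with nondecreasing functions that are flat at the corresponding levels restores the sign of $\mathcal L\phi$. It then remains to show that these levels form a small set.

### 2.3. Related Works

**Unbiased stochastic gradient descent.** Classical proofs compare the iterates with the gradient flow (Benaïm, 1999) or control the excursions of the gradient norm (Bertsekas & Tsitsiklis, 2000). For annealed SNORE with conservative denoisers, Hurault (2026) uses the Robbins–Siegmund theorem, followed by a control of the fluctuations. The closest argument to ours is that of Bottou (1998), who expands the squared gradient along the iterates under global growth hypotheses. That idea is his, and our proof of Proposition 3.1 is a shortened, local version of it. Expansions such as (2) are standard (Benveniste et al., 1990).

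**Biased stochastic gradient descent.** The main simplification is in this case. For $C^r$ objectives with $r>d$, Tadić & Doucet (2017) prove the bounds (3) below with $q=(r-d)/(r-1)$, under more general noise conditions. They quote Yomdin's theorem. Renaud et al. (2024b) rely on their result as well. Bolte et al. (2024) use differential inclusions to show, for semialgebraic objectives, that limit values are near-critical. Lemma A.2 is a statement of that type. It holds for every test function, so it also controls the gradient.

**Near-critical values.** Lemma A.3 and its reduction to Taylor polynomials are due to Yomdin (1983), who treats polynomials through semialgebraic geometry and Vitushkin's variations. We replace that step by a nearest-point parametrization, as used in tube-volume estimates, and the expansion of one determinant. Bounding Jacobian integrals by Bézout's inequality is a standard device; see Shen & Zhuge (2026) for a recent use.

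## 3. Convergence Analysis

This section states the results. Propositions 3.1 and 3.2 are proved in Appendix A, and Proposition 3.3 in Appendix B.

**Assumption 3.1.** The step-sizes $\delta_k\ge0$ are deterministic, $\sum_k\delta_k=\infty$ and $\sum_k\delta_k^2<\infty$.

**Assumption 3.2.** The function $\mathcal F$ is $C^\infty$.

**Assumption 3.3.** The maps $D_\sigma$ and $D_\sigma^\star$ are measurable and grow at most polynomially.

The first two assumptions are those of Renaud et al. (2024a). The third holds in each of their three settings: an exact denoiser with a sub-polynomial score, an exact denoiser with a compactly supported prior (then $D^\star_\sigma$, a posterior mean, is bounded), and sublinear denoisers.

Throughout, $K\subset\mathbb R^d$ is compact and $\Lambda_K$ is the event that $x_k\in K$ for all $k$.

### 3.1. Unbiased algorithm analysis

Let $S=\{x\in K:\nabla\mathcal J(x)=0\}$.

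**Proposition 3.1.** *Suppose that Assumptions 3.1–3.3 hold and that $D_\sigma=D_\sigma^\star$. Almost surely on $\Lambda_K$, we have $\nabla\mathcal J(x_k)\to0$ and $d(x_k,S)\to0$, and $\mathcal J(x_k)$ has a limit in $\mathcal J(S)$.*

This contains Propositions 3.3 and 3.4 of Renaud et al. (2024a).

### 3.2. Biased algorithm analysis

Set

$$\eta=\limsup_k\|b(x_k)\|,\qquad g=\limsup_k\|\nabla\mathcal J(x_k)\|,\qquad \omega=\limsup_k\mathcal J(x_k)-\liminf_k\mathcal J(x_k).$$

The vector $b(x_k)$ is the mean gradient error given $x_k$. Renaud et al. denote it by $\mathbb E(\xi_k)$, the expectation in their proof being over $\zeta_k$.

**Proposition 3.2.** *Suppose that Assumptions 3.1–3.3 hold.*

*(i) For every $q\in(0,1)$ there is a constant $C$, depending only on $\mathcal J$, $K$ and $q$, such that almost surely on $\Lambda_K$,*

$$g\le C\eta^{q/2},\qquad \omega\le C\eta^{q}.\tag{3}$$

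*(ii) Almost surely on $\Lambda_K$, there is $M_K\in(0,\infty)$ such that*

$$g\le M_K\,\eta^{1/2},\qquad \omega\le M_K\,\eta.\tag{4}$$

*(iii) Suppose that $\|D_\sigma(x)\|$ and $\|D^\star_\sigma(x)\|$ are at most $\|x\|+c\sigma$, and that $\|D_\sigma-D^\star_\sigma\|\le M(R)$ on an open ball $\mathcal B(0,R)\supset K$. Then, on $\Lambda_K$, $\eta\le\alpha M(R)/\sigma^2+O(\sigma^2)$ as $\sigma\to0$.*

Parts (ii) and (iii) give Proposition 3.5 of Renaud et al. (2024a), with its order of quantifiers. This order lets $M_K$ depend on the trajectory, so (ii) is a formal consequence of (i). Part (i) is what the theorem of Tadić and Doucet provides for a $C^\infty$ objective, since their exponent is below $1$ when $d>1$.

One may also read (4) with a constant fixed in advance. The next result settles that stronger reading.

**Proposition 3.3.** *Suppose that Assumptions 3.1–3.3 hold.*

*(a) The first inequality in (4) holds with a constant depending only on $\mathcal J$ and $K$.*

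*(b) If $\mathcal F$ is real-analytic, so does the second.*

*(c) There is an example, with a random initial point and smooth sublinear denoisers, in which no deterministic constant makes the second inequality hold almost surely on $\Lambda_K$.*

Part (b) covers the quadratic and Fisher–Tippett data-fidelities. Part (c) shows that the bound on $\omega$ in (3) cannot be extended to $q=1$.

## 4. Conclusion

Both convergence results for SNORE follow from the expansion (2), two Lyapunov functions and one volume estimate. The proof uses only the mean and the second moment of the stochastic gradient. As in the original statement, boundedness of the iterates is assumed.

## Supplementary Material

Appendix A contains the complete proof of the convergence theorem. Appendix B treats the constant $M_K$ and is not used in Appendix A.

## A. Proofs of Section 3

By Assumption 3.3, the gradient of $\log p_\sigma$ grows polynomially, and hence so does $\log p_\sigma$. Gaussian convolutions of polynomially bounded functions are $C^\infty$. Thus $\mathcal J$ and $b$ are $C^\infty$, differentiation under the expectation gives (1), and

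$$\sup_{x\in K}\mathbb E\|G(x,\zeta)\|^2<\infty.\tag{5}$$

Only (1) and (5) are used about $G$. The proofs therefore also cover the score form of the iteration, which adds the centered term $\alpha\zeta/\sigma^2$ to $G$.

Write $u=\nabla\mathcal J$ and $H=\nabla^2\mathcal J$. Let $\kappa\ge1$ bound the operator norms of the first three derivatives of $\mathcal J$ on $K$, and put

$$V=\mathcal J+\frac{\|u\|^2}{4\kappa}.$$

On $K$, the vector $\nabla V=u+Hu/(2\kappa)$ is within $\|u\|/2$ of $u$. Hence, on $K$,

$$\mathcal L\mathcal J\ge\|u\|\big(\|u\|-\|b\|\big),\qquad \mathcal LV\ge\tfrac12\|u\|\big(\|u\|-3\|b\|\big).\tag{6}$$

### A.1. Proof of Proposition 3.1

**Lemma A.1.** *Let $\phi\in C^2(\mathbb R^d)$. Almost surely on $\Lambda_K$, we have $x_{k+1}-x_k\to0$ and the sequence (2) converges. If moreover $\mathcal L\phi(x_k)\ge0$ for all large $k$, then $\phi(x_k)$ and $\sum_k\delta_k\mathcal L\phi(x_k)$ both converge.*

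*Proof.* Write $G_k=G(x_k,\zeta_k)$. On $\Lambda_K$, Taylor's formula on the convex hull of $K$ gives

$$\phi(x_{k+1})-\phi(x_k)+\delta_k\mathcal L\phi(x_k)=\delta_k\langle\nabla\phi(x_k),h(x_k)-G_k\rangle+O\big(\delta_k^2\|G_k\|^2\big).$$

Multiply the terms on the right by $\mathbf 1_{x_k\in K}$, which changes nothing on $\Lambda_K$. By (5), the first terms become the increments of an $L^2$-bounded martingale, so their series converges almost surely. Also $\sum_k\delta_k^2\|G_k\|^2\mathbf 1_{x_k\in K}$ has finite mean, so it is almost surely finite. This proves the first assertion. In the second, the partial sums are eventually nondecreasing, and they are bounded because $\phi$ is bounded on $K$. ∎

Let $b=0$. By (6) and Lemma A.1, the sequences $\mathcal J(x_k)$ and $V(x_k)$ converge, and $\sum_k\delta_k\|u(x_k)\|^2<\infty$. Therefore $\|u(x_k)\|^2=4\kappa(V-\mathcal J)(x_k)$ converges, and its limit is $0$ because $\sum_k\delta_k=\infty$. All cluster points of $(x_k)$ thus lie in $S$, and compactness of $K$ gives the other two claims. ∎

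### A.2. Values at cluster points

On $\Lambda_K$, let $X$ be the nonempty compact set of cluster points of $(x_k)$.

**Lemma A.2.** *Let $\phi\in C^2(\mathbb R^d)$. Almost surely on $\Lambda_K$, every value of $\phi$ on $X$ is taken at some point of $X$ where $\mathcal L\phi\le0$.*

*Proof.* For each open interval $I$ with rational endpoints, fix a smooth function $\psi_I$ whose derivative is positive on $I$ and zero elsewhere. Almost surely, Lemma A.1 holds for the countably many functions $\psi_I\circ\phi$.

Suppose that $t\in\phi(X)$ and that $\mathcal L\phi>0$ on $X\cap\{\phi=t\}$. Then there are $I\ni t$ and $c>0$ such that $\mathcal L\phi(x_k)\ge c$ for all large $k$ with $\phi(x_k)\in I$. Otherwise, a subsequence would converge to a point where $\phi=t$ and $\mathcal L\phi\le0$.

So $\mathcal L(\psi_I\circ\phi)=\psi_I'(\phi)\,\mathcal L\phi$ is nonnegative at $x_k$ for large $k$. By Lemma A.1, both

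$$\psi_I(\phi(x_k))\qquad\text{and}\qquad\sum_k\delta_k\,\psi_I'(\phi(x_k))\,\mathcal L\phi(x_k)$$

converge. The first limit is $\psi_I(t)$, since $t\in\phi(X)$. As $\psi_I$ is nondecreasing, and strictly increasing near $t$, we get $\phi(x_k)\to t$. The terms of the series are then eventually at least $\delta_k\,c\,\psi_I'(t)/2$, which contradicts $\sum_k\delta_k=\infty$. ∎

### A.3. Near-critical values

We write $|E|$ for Lebesgue measure and $B$ for the closed unit ball of $\mathbb R^d$. For a polynomial map $\Psi:\mathbb R^N\to\mathbb R^N$ and a Borel set $E$, the area formula states that

$$\int_E|\det D\Psi|=\int_{\mathbb R^N}\#\big(E\cap\Psi^{-1}(y)\big)\,dy.$$

Bézout's inequality states that each $y$ has at most $\Delta$ preimages at which $\det D\Psi\ne0$, where $\Delta$ is the product of the degrees of the components of $\Psi$. Applying the area formula to a compact set $E$ and to $E\cap\{\det D\Psi\neq0\}$ gives

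$$|\Psi(E)|\le\int_E|\det D\Psi|\le\Delta\,|\Psi(E)|.\tag{7}$$

**Lemma A.3.** *For $q\in(0,1)$ there is $C=C(\mathcal J,K,q)$ such that, for all $\varepsilon\ge0$,*

$$\big|\mathcal J\big(K\cap\{\|\nabla\mathcal J\|\le\varepsilon\}\big)\big|\le C\varepsilon^q.$$

*Proof.* **Polynomials.** Let $P$ be a polynomial of degree at most $m$, where $m\ge1$, and let

$$\Theta(P)=\{P(x)+s:\ x\in B,\ \|\nabla P(x)\|\le1,\ |s|\le1\}.$$

We claim that $|\Theta(P)|\le32(d+1)(2m)^d$, whatever the coefficients of $P$.

For $(a,t)\in B\times\Theta(P)$, the coercive function

$$x\mapsto\|x-a\|^2+\|\nabla P(x)\|^2+(t-P(x))^2$$

has minimum at most $4+1+1$ on $\mathbb R^d$. Take a minimizer $x$, and put $s=t-P(x)$ and $z=(x,s)$. The first-order condition and the definition of $s$ read

$$a=A(z):=x+\nabla^2P(x)\nabla P(x)-s\nabla P(x),\qquad t=\tau(z):=P(x)+s.$$

Hence $B\times\Theta(P)$ lies in the image under $(A,\tau)$ of the compact set

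$$E=\{z\in[-4,4]^{d+1}:\ \|\nabla P(x)\|\le4,\ A(z)\in B\}.$$

On $E$, every partial derivative of $\tau$ is at most $4$ in absolute value. By (7) and linearity of the determinant in its last row,

$$|B|\,|\Theta(P)|\le\int_E|\det D(A,\tau)|\le4\sum_{i=1}^{d+1}\int_E|\det D(A,z_i)|.$$

Each map $(A,z_i)$ sends $E$ into $B\times[-4,4]$ and has $\Delta\le(2m)^d$. By (7), each integral in the sum is at most $8(2m)^d|B|$. This proves the claim.

**Smooth functions.** By monotonicity in $\varepsilon$ and boundedness of $\mathcal J(K)$, it suffices to treat $0<\varepsilon\le1$. Fix an integer $m\ge d/(1-q)$ and put $r=\varepsilon^{1/m}$. Cover $K$ by $O(r^{-d})$ balls $y+rB$ with $y\in K$. On such a ball, the Taylor polynomial $Q$ of $\mathcal J$ at $y$ of degree $m$ satisfies

$$|\mathcal J-Q|\le C_1r\varepsilon,\qquad\|\nabla\mathcal J-\nabla Q\|\le C_1\varepsilon,$$

with $C_1=C_1(\mathcal J,K,m)$. Put $\lambda=(C_1+1)r\varepsilon$ and $P(x)=Q(y+rx)/\lambda$. If $x\in B$ and $\|\nabla\mathcal J(y+rx)\|\le\varepsilon$, then $\|\nabla P(x)\|\le1$ and $\mathcal J(y+rx)\in\lambda\Theta(P)$. By the claim, each ball contributes a set of values of measure $O(r\varepsilon)$. The total is $O(\varepsilon^{1-(d-1)/m})=O(\varepsilon^q)$. ∎

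### A.4. Proof of Proposition 3.2

**(i)** By continuity, $\eta=\max_X\|b\|$ and $g=\max_X\|u\|$. The increments of $\mathcal J(x_k)$ tend to $0$ by Lemma A.1, so $\mathcal J(X)$ is an interval of length $\omega$.

By Lemma A.2 and (6), each value in $\mathcal J(X)$ is taken at a point of $X$ where $\|u\|\le\eta$. Lemma A.3 gives $\omega\le C\eta^q$.

In the same way, the maximum of $V$ on $X$ is taken at a point $z\in X$ with $\|u(z)\|\le3\eta$. The inequality $V\le V(z)$ on $X$ gives

$$g^2\le4\kappa\,\omega+9\eta^2.$$

This proves the bound on $g$ when $\eta\le1$. When $\eta>1$, use $g\le\kappa$.

**(ii)** Fix any $q$ in (i). If $\eta=0$, then $g=\omega=0$. Otherwise, take $M_K=C\max(1,\eta^{q-1})$.

**(iii)** Let $r=R-\max_K\|x\|>0$. For $x\in K$, the point $x+\zeta$ can leave $\mathcal B(0,R)$ only if $\|\zeta\|\ge r$. Hence

$$\|(D_\sigma-D^\star_\sigma)(x+\zeta)\|\le M(R)+2\big(R+\|\zeta\|+c\sigma\big)\frac{\|\zeta\|^4}{r^4}.$$

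The right-hand side has mean $M(R)+O(\sigma^4)$, and (1) gives the result. ∎

## B. Discussion on the constant $M_K$

### B.1. Proof of Proposition 3.3(a)

A correction term lets us give $\|u\|^2$ a large weight. Almost surely, Lemma A.2 holds for all the functions

$$V_T=\mathcal J+T\|u\|^2+T^2\langle Hu,u\rangle,\qquad T\in\mathbb Q.$$

Assume $g>0$, and choose a rational $T$ with $1/12\le\kappa gT^2\le1/6$. Then $|T|\ge1/(4\kappa)$. Below, $C$ denotes constants depending only on $\kappa$.

Put $w=THu$ and $\rho^2=\|u\|^2+\|w\|^2$. Then

$$V_T-\mathcal J=T\langle u,u+w\rangle,\qquad \nabla V_T=u+2w+2THw+T^2\nabla^3\mathcal J[u,u].$$

On $X$ the last term has norm at most $\|u\|/6$. Therefore $\|\nabla V_T\|\le C|T|\rho$ and

$$\langle\nabla V_T,u\rangle\ge\tfrac56\|u\|^2+2\langle u,w\rangle+2\|w\|^2\ge\tfrac16\rho^2.$$

At a point of $X$ where $\mathcal LV_T\le0$, we get $\rho\le C|T|\eta$, and so $|V_T-\mathcal J|\le C|T|^3\eta^2$. By Lemma A.2, all of $V_T(X)$ lies within $C|T|^3\eta^2$ of $\mathcal J(X)$. The same holds for $-T$. Since $V_T-V_{-T}=2T\|u\|^2$,

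$$2|T|g^2\le\omega+C|T|^3\eta^2.$$

By the choice of $T$, this gives $g^{3/2}\le C(\omega+\eta^2g^{-3/2})$, and hence $g^{3/2}\le C(\omega+\eta)$. For $\eta\le1$, conclude by bounding $\omega$ through (3) with $q=3/4$. For $\eta>1$, use $g\le\kappa$. ∎

### B.2. Proof of Proposition 3.3(b)

The function $\mathcal R_\sigma$ is a Gaussian convolution of a polynomially bounded function, so it extends to an entire function. Thus $\mathcal J$ is analytic.

As in Tadić & Doucet (2017, Theorem 2.1(iii)), we use the gradient inequality of Łojasiewicz (1965), here in a weak form: every point $z$ has a neighborhood on which $|\mathcal J-\mathcal J(z)|\le C_z\|\nabla\mathcal J\|$. Covering $K$ by finitely many such neighborhoods gives Lemma A.3 with $q=1$. The argument of Section A.4 then gives $\omega\le C\eta$. ∎

### B.3. Proof of Proposition 3.3(c)

The example works like a reduction gear. The bias turns one angle, which drives a second angle $n$ times more slowly over a hill of height about $n\eta$.

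**Construction.** Write $x=(z_1,z_2,v,w)\in\mathbb C^2\times\mathbb R^2$. Let $\theta$ and $\varphi$ be the arguments of $z_1$ and $z_2$, and set

$$W=(|z_1|-1)^2+(|z_2|-1)^2,\qquad K=\{W\le\tfrac14\}\times[0,1]^2.$$

Take smooth bumps $\chi_n$ with disjoint supports and with $\chi_n=1$ near $1/n$. Near $K$, define

$$\mathcal J=W+\sum_{n\ge3}\varepsilon_n\chi_n(v)\Big(\frac n2\sin\varphi-\cos(\theta-n\varphi)\Big).$$

Here $\varepsilon_n\in(0,1/2]$ is so small that the $n$-th term has $C^n$ norm at most $2^{-n}$ on $\{1/4\le|z_1|,|z_2|\le2\}$. A cutoff extends $\mathcal J$ to a $C^\infty$ function on $\mathbb R^6$. We extend test functions from a neighborhood of $K$ in the same way.

Take $\alpha=\sigma=1$ and let $p$ be the point mass at $0$, so that $D_1^\star=0$. Put

$$\mathcal F=\mathcal J-\mathcal R_1,\qquad D_1(x)=(iz_1\sin w,0,0,0).$$

Then $\|D_1(x)\|\le\|x\|$, $G(x,\zeta)=\nabla\mathcal J(x)-D_1(x+\zeta)$ and $b=-e^{-1/2}D_1$.

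Fix $n\geq3$ and start from $x_0=(1,1,1/n,w_n)$, where $w_n\in[0,1]$ solves $e^{-1/2}\sin w_n=\varepsilon_n$. The last two coordinates do not move up to and including the exit time $\nu$ from $K$.

**The event $\Lambda_K$ has positive probability.** On $K$ we have $\mathcal LW=4W\ge0$. The function $W-\|x\|^2$, with $W$ given by its formula on all of $\mathbb R^6$, is concave. So, for $k<\nu$,

$$W(x_{k+1})\le W(x_k)-\delta_k\langle\nabla W(x_k),G_k\rangle+\delta_k^2\|G_k\|^2.$$

By (5), $\mathbb EW(x_{k\wedge\nu})\le C\sum_j\delta_j^2$, with $C$ independent of $n$. Since $W(x_\nu)>1/4$, choosing $\delta_k=\delta/(k+1)$ with $\delta$ small gives $\mathbb P(\Lambda_K)\ge1/2$ for every $n$. Almost surely on $\Lambda_K$, Lemma A.2 shows that $W=0$ on $X$, and so $\eta=\varepsilon_n$.

**The angle $\varphi$ takes every value on $X$.** Put $\beta=\theta-n\varphi$. On $X$,

$$\mathcal L\theta=\varepsilon_n(\sin\beta-1),\qquad \mathcal L\varphi=\varepsilon_n\Big(\frac n2\cos\varphi-n\sin\beta\Big).$$

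Consequently,

$$\mathcal L(n\theta+\varphi)\le-\frac{n\varepsilon_n}2,\qquad \mathcal L\beta\ge\varepsilon_n\Big((1+n^2)\sin\beta-1-\frac{n^2}2\Big).$$

The last expression is positive for $\beta$ in an arc around $\pi/2$. Choose a smooth $2\pi$-periodic function $\Gamma$ such that $1-\Gamma'$ is nonnegative and supported in this arc. The locally defined function $\Phi=-(n^2+1)\varphi-n\Gamma(\beta)$ satisfies, on $X$,

$$\mathcal L\Phi=-\mathcal L(n\theta+\varphi)+n\big(1-\Gamma'(\beta)\big)\mathcal L\beta>0.$$

If $\varphi$ omitted a value on $X$, it would omit a closed arc with rational endpoints. Off that arc $\varphi$ has a smooth branch, so $\Phi$ would agree near $X$ with one of countably many fixed smooth functions. This contradicts Lemma A.2.

Comparing points of $X$ where $\varphi=\pi/2$ and $\varphi=-\pi/2$ now gives $\omega\ge(n-2)\eta>0$, almost surely on $\Lambda_K$. Only $x_0$ depends on $n$. Drawing $n\geq3$ at random, with positive probability for each value, makes $\omega/\eta$ essentially unbounded on $\Lambda_K$. ∎
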